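# Iteration Bounds for the L-Shaped and Multicut Algorithms: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Birge and Louveaux bound the number of iterations of the multicut and L-shaped algorithms by $1+K(b^{m_2}-1)$ and $[1+K(b-1)]^{m_2}$. Here $K$ is the number of realizations, $m_2$ the number of second-stage rows and $b$ the slope number. Both bounds are false as stated: with $K=1$, $m_2=3$ and $b\le 4$, either algorithm can take arbitrarily many iterations. This paper proves a corrected theorem by one elementary argument. The same formulas bound the iterations that add optimality cuts, provided that $b$ is measured after cell boundaries are extended to whole hyperplanes, that cuts are retained and, for the L-shaped bound, that the technology matrix is non-stochastic. The last condition cannot be dropped.

**Keywords:** stochastic programming, cutting plane methods, hyperplane arrangements.

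## 1. Introduction

The L-shaped method of Van Slyke and Wets [8] approximates the expected recourse function of a two-stage stochastic linear program by one cut per iteration. The multicut method of Birge and Louveaux [2] keeps a separate approximation for each realization. The main theorem of [2] compares their worst cases through the slope number, which counts linear pieces along lines parallel to the axes. Biel and Johansson [1] restate that theorem and extend it to partially aggregated cuts. Bounds of another kind, for regularized methods and a prescribed accuracy, are given by Birge, Lu and Zhou [3].

The argument in [2] assumes that a function with at most $b$ pieces along each such line has at most $b^{m_2}$ pieces in all. This step fails, and so does the theorem. It therefore cannot be proved at its stated strength. We give counterexamples and then prove the same two formulas for a modified slope number, with a non-stochastic technology matrix in the L-shaped case. The plan of counting pieces that cannot be visited twice comes from [2]. The use of an arrangement determined by edge directions follows the treatment of Minkowski sums by Gritzmann and Sturmfels [5].

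Sections 2 and 3 fix the algorithms and the way iterations are counted. Section 4 contains the corrected theorem. Section 5 treats simple recourse and gives a still shorter proof for integer multipliers. Section 6 concludes, and the appendices contain the counterexamples.

## 2. The L-shaped algorithm

Let $(q_k,h_k,T_k)$, $k=1,\dots,K$, be the realizations, with probabilities $p_k>0$. The problem is

$$\min\ cx+\mathcal Q(x)\quad\text{s.t.}\quad x\in K_1=\{x\mid Ax=a,\ x\ge0\},\tag{1}$$

where $\mathcal Q=\sum_k p_kQ_k$, $Q_k(x)=\psi_k(T_kx)$ and

$$\psi_k(\chi)=\min\{q_ky\mid Wy=h_k-\chi,\ y\ge0\}.$$

The vector $\chi\in R^{m_2}$ is called the tender. Transposes are omitted.

**Assumption:** The matrix $W$ has full row rank $m_2$, and each polyhedron $D_k=\{\pi\mid \pi W\le q_k\}$ is nonempty.

By duality, wherever $\psi_k$ is finite,

$$\psi_k(\chi)=\max\{\pi(h_k-\chi)\mid\pi\in D_k\},\tag{2}$$

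and the simplex multipliers form an optimal vertex of $D_k$. Let $K_2$ be the set on which every $Q_k$ is finite. Iteration $\nu$ of the L-shaped algorithm runs as follows.

*Step 1.* Minimize $cx+\theta$ over $x\in K_1$ subject to the cuts found so far, obtaining $(x^\nu,\theta^\nu)$. Until an optimality cut exists, omit $\theta$ and put $\theta^\nu=-\infty$.

*Step 2.* If $x^\nu\notin K_2$, add a feasibility cut and go to Step 1.

*Step 3.* For each $k$, find an optimal vertex $\pi_k^\nu$ of (2) at $\chi=T_kx^\nu$. If $\theta^\nu\ge\mathcal Q(x^\nu)$, stop. Otherwise add the optimality cut $\theta\ge\sum_kp_k\pi_k^\nu(h_k-T_kx)$ and go to Step 1.

As in the algorithms stated in [2], Step 1 is assumed to have a solution and no cut is deleted. Ties may be broken arbitrarily.

## 3. The multicut algorithm

It is convenient to describe both methods at once, as in [1]. Partition the realizations into groups $G$ and replace $\theta$ by $\sum_G\theta_G$. In Step 3, add the cut

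$$\theta_G\ge\sum_{k\in G}p_k\pi_k^\nu(h_k-T_kx)\tag{3}$$

for every group with $\theta_G^\nu<\sum_{k\in G}p_kQ_k(x^\nu)$, and stop if there is none. The multicut algorithm has $K$ groups of size one. The L-shaped algorithm has one group of size $K$.

We count the iterations that add at least one optimality cut. Feasibility cuts play no part in the argument of [2]. The final pass must also be left out, since the example in Appendix A of [2] takes five passes against a bound of four. Counting these other passes would only strengthen our counterexamples.

Two observations will be used.

**(a)** *If $G$ receives cuts at iterations $\mu<\nu$, then some $\pi_k^\mu$ with $k\in G$ is not optimal at $T_kx^\nu$.* Otherwise the cut from iteration $\mu$ would already give $\theta_G^\nu\ge\sum_{k\in G}p_kQ_k(x^\nu)$.

**(b)** *If each group receives at most $N_G\ge1$ cuts, there are at most $1+\sum_G(N_G-1)$ iterations.* The first counted iteration gives a cut to every group, and each later one gives a cut to at least one.

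## 4. Efficiency and bounds

The pieces on which $Q_k$ is affine divide $K_1\cap K_2$ into cells. The *slope number* $b$ of [2] is the largest number of these cells, over all $k$, met by a ray that starts in $K_1\cap K_2$ and is parallel to an axis. The theorem of [2, Section 4] asserts the bounds

$$1+K(b^{m_2}-1)\tag{4}$$

for the multicut algorithm and

$$[1+K(b-1)]^{m_2}\tag{5}$$

for the L-shaped algorithm.

**Proposition 1:** *Bounds (4) and (5) are false, even for complete recourse.*

*(i) For every $N\ge4$ there is a problem with $K=1$, $m_2=3$, $T=-I$ and $b\le4$ on which both algorithms take at least $N$ iterations. Its recourse function has at most four slopes on every axis-parallel line in $R^3$.*

*(ii) There is a problem with $K=2$, $m_2=1$ and stochastic $T$, in which each $Q_k$ has only two pieces, and on which the L-shaped algorithm takes at least four iterations. Bound (5) allows at most three.*

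**Proof:** See Appendices A and B. ∎

In (i), the trouble is that an axis-parallel line misses almost all the cell boundaries. Extending those boundaries removes it.

**Definition:** A *wall* of realization $k$ is a hyperplane

$$\{\chi\mid(\pi-\pi')(h_k-\chi)=0\},$$

where $\pi$ and $\pi'$ are adjacent vertices of $D_k$. Parallel edges of $D_k$ give the same wall, which is counted once. The *extended slope number* is

$$\beta=1+\max_{k,i}\ \#\{\text{walls of realization }k\text{ whose equation involves }\chi_i\}.$$

Thus $\beta$ is the largest number of intervals into which the walls of one realization cut an axis-parallel line of the tender space.

**Theorem:** *Under the conventions of Sections 2 and 3, the multicut algorithm adds optimality cuts in at most*

$$1+K(\beta^{m_2}-1)\tag{6}$$

*iterations. If $T$ is non-stochastic, the L-shaped algorithm does so in at most*

$$[1+K(\beta-1)]^{m_2}\tag{7}$$

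*iterations.*

The proof must allow for ties, because an aggregated cut need not define a facet. For instance, two equally likely copies of $|x|$ can return slopes $1$ and $-1$ at the origin and produce the cut $\theta\ge0$. We therefore count sets that may have empty interior.

Given a list $g_1,\dots,g_n$ of affine functions on $R^m$, with repetitions allowed, a *region* is a nonempty set obtained by imposing one of $g_j\ge0$ and $g_j\le0$ for each $j$.

**Lemma:** *If at most $r$ entries of the list involve any one coordinate, there are at most $(1+r)^m$ distinct regions.*

The proof is the classical deletion and restriction argument (Zaslavsky [9]). For full-dimensional regions, the comparison with independent sets is known; see, e.g., Moran [7].

**Proof:** Call $J\subseteq\{1,\dots,n\}$ *independent* if the gradients of the $g_j$, $j\in J$, are linearly independent. A nonzero term in a nonzero maximal minor of these gradients matches each $j\in J$ to a different coordinate that $g_j$ involves. Hence $J$ can be specified by naming, for each coordinate, either no index or one of at most $r$ indices. So there are at most $(1+r)^m$ independent sets.

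We show by induction on $n$, for all $m$, that there are no more regions than independent sets. Both counts are one for $n=0$, and a constant $g_n$ changes neither. Otherwise let $H=\{g_n=0\}$, and call the regions of $g_1,\dots,g_{n-1}$ *old*. An old region $C$ on which $g_n$ takes both positive and negative values is *split* in two. Any other old region yields itself and at most one more region, its trace $C\cap H$.

A split region $C$ shares its trace with no other old region. Indeed, take $z\in H$ in the relative interior of $C$, and let the old region $C'$ have the same trace. For $j<n$, if $g_j(z)=0$ then $g_j$ vanishes on $C$. If $g_j(z)\ne0$, then $C$ and $C'$ impose the same inequality on $g_j$. Thus $C\subseteq C'$. Then $C'$ is also split, and symmetry gives $C'=C$.

The number of regions is therefore at most the number of old regions plus the number of distinct nonempty traces. By induction, the first number is at most the number of independent sets omitting $n$. The traces are the regions of $g_1,\dots,g_{n-1}$ restricted to $H$, and $J$ is independent for these restrictions exactly when $J\cup\{n\}$ is independent. So the second number is at most the number of independent sets containing $n$. ∎

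**Proof of the Theorem:** Fix a group $G$. In both cases its members have a common matrix $T$. For each $k\in G$, list one defining affine function for each wall of $k$. By the Lemma, the combined list has at most

$$N_G=[1+|G|(\beta-1)]^{m_2}$$

regions.

Suppose $G$ receives a cut at iteration $\mu$. Choose a region $C^\mu$ containing $Tx^\mu$ as follows. For each $k\in G$ and each vertex $\pi'$ adjacent to $\pi_k^\mu$, impose

$$(\pi_k^\mu-\pi')(h_k-\chi)\ge0.$$

Distinct edges at a vertex are not parallel, so these choices concern distinct entries of the list. For each remaining entry, impose an inequality that holds at $Tx^\mu$.

In a linear program with finite value, a vertex is optimal if no adjacent vertex is better. Hence each $\pi_k^\mu$, $k\in G$, is optimal at every point of $C^\mu$ where $\psi_k$ is finite. By (a), a later iteration $\nu$ that gives $G$ a cut has $Tx^\nu\notin C^\mu$, so $C^\nu\ne C^\mu$. Thus $G$ receives at most $N_G$ cuts, and (b) gives (6) and (7). ∎

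For non-stochastic $T$, the proof applies to any partition. It yields the aggregated bound of [1, Theorem 2.2] with $\beta$ in place of $b$. The example in Proposition 1(ii) has $\beta=2$, so the condition on $T$ cannot be removed from (7).

One could also read the slope number as the largest number of values taken by one coordinate over all vertices of one $D_k$. Then $D_k$ has at most $b^{m_2}$ vertices, and (4) follows at once from (a) and (b). This reading does not rescue the whole theorem, since Proposition 1(ii) still contradicts (5).

## 5. The simple recourse and integer cases

In simple recourse, $T$ is non-stochastic and $W=(I,-I)$. Each $D_k$ is a box, so every wall has the form $\chi_i=h_{ki}$ and $\beta\le2$. The Theorem gives the bounds $1+K(2^{m_2}-1)$ and $(K+1)^{m_2}$.

Here the slope of $\psi_k$ changes across the whole of each wall. Consequently $\beta$ equals the slope number measured along whole axis-parallel lines of the tender space. With $b$ so measured, (4) and (5) hold unchanged for the class of problems that [2] takes as its worst case.

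When the multipliers are integral, the Lemma can be bypassed.

**Proposition 2:** *Let $T$ be non-stochastic. Suppose that, for each $k$ and $i$, the $i$th coordinates of the vertices of $D_k$ lie among $d$ consecutive integers. Then, under the conventions of Sections 2 and 3, bounds (4) and (5) hold with $d$ in place of $b$.*

**Proof:** The argument is the usual monotonicity of subgradients. Label a cut for $G$ at iteration $\nu$ by the unweighted sum $S^\nu=\sum_{k\in G}\pi_k^\nu$. There are at most $[1+|G|(d-1)]^{m_2}$ labels. For two such iterations $\mu<\nu$,

$$(S^\nu-S^\mu)T(x^\mu-x^\nu)=\sum_{k\in G}(\pi_k^\nu-\pi_k^\mu)(h_k-Tx^\nu)+\sum_{k\in G}(\pi_k^\mu-\pi_k^\nu)(h_k-Tx^\mu).$$

Every term on the right is nonnegative by optimality, and one is positive by (a). So the labels are distinct, and (b) applies. ∎

## 6. Conclusions

No function of $K$, $m_2$ and the original slope number bounds the iterations of either algorithm on all problems. The formulas of [2] do bound the iterations that add optimality cuts when $b$ is replaced by $\beta$ and, for the L-shaped method, $T$ is non-stochastic. For fixed $\beta\ge2$ and $m_2$, the comparison intended in [2] then survives: the multicut bound is linear in $K$ and the L-shaped bound has degree $m_2$.

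The cost of the correction is that $\beta$ can be much larger than $b$, as it must be in Appendix A. We do not claim that the bounds are attained for all values of the parameters.

## Appendix A

Subdivisions with many cells, few of which meet any one line, are familiar in discrete geometry (Chazelle, Edelsbrunner and Guibas [4]). Here only axis-parallel lines matter, but the algorithm must also visit the cells.

Fix $N\ge4$ and put $a_j=(-1/2)^j$. On $R^3$ define

$$s=x_1+x_2,\qquad t=x_1-\tfrac12x_2,\qquad v=x_1+x_2-x_3,\qquad \ell_j=2a_jt-a_j^2s,$$

and let

$$Q(x)=\max\{Mv,\,-Mv,\,\ell_0,\dots,\ell_{N-1}\},$$

where $M>0$ is chosen below. Write the convex hull of the coefficient vectors of these $N+2$ linear forms as $\{\pi\mid\pi W\le q\}$. By (2), $Q$ is the recourse function for $K=1$, $m_2=3$, $h=0$ and $T=-I$. It is finite everywhere. Take $c=0$ and

$$K_1=\{x\ge0\mid x_1+x_2=1,\ x_3=1\}.$$

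Since $K=1$, the two algorithms coincide.

*The iterations.* On $K_1$ we have $s=1$, $v=0$, $-\tfrac12\le t\le1$ and

$$\ell_j=t^2-(t-a_j)^2.$$

At $t=a_j$, $j<N$, the only maximal form is $\ell_j$, so the cut generated there is $\theta\ge\ell_j$.

Start at $t=a_0=1$. The first cut is minimized at $t=-\tfrac12=a_1$, with $\theta=-2<0\le Q$, so $\ell_1$ is added.

Now suppose the cuts are $\ell_0,\dots,\ell_j$, with $1\le j\le N-2$. The last two have slopes of opposite sign and meet at $(a_{j-1}+a_j)/2=a_{j+1}$. The earlier cuts are lower there, because their $a_i$ are farther from $a_{j+1}$. Hence Step 1 has the unique solution $t=a_{j+1}$, with $\theta=-8a_{j+1}^2<0$, and $\ell_{j+1}$ is added. There are therefore at least $N$ iterations.

*The slope number.* The forms $\ell_j$ depend only on $u=(x_1,x_2)$. Their coefficient vectors lie on a parabola, so they are the vertices of a convex $N$-gon. Its normal cones

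$$S_j=\{u\mid \ell_j(u)\ge \ell_i(u),\ i=0,\dots,N-1\}$$

are arranged in a cycle, and two that are not neighbors meet only at $0$. By compactness and homogeneity, there is $\delta>0$ such that

$$\|u-u'\|\ge\delta(\|u\|+\|u'\|)$$

whenever $u$ and $u'$ lie in two distinct non-neighboring cones. Choose $L>0$ with $\ell_j(u)\le L\|u\|$ for all $j<N$ and all $u$, and take $M>L/\delta$.

Let $C_j=\{x\mid Q(x)=\ell_j\}$. On $C_j$ we have $u\in S_j$ and $M|v|\le L\|u\|$. Suppose $x\in C_j$ and $x'\in C_{j'}$ lie on one axis-parallel line, with $S_j$ and $S_{j'}$ distinct and not neighbors. Each coefficient of $v$ is $\pm1$, so

$$\delta(\|u\|+\|u'\|)\le\|u-u'\|\le|v-v'|\le\frac LM(\|u\|+\|u'\|).$$

This forces $u=u'=0$, and then $x=x'=0$.

Since $N\ge4$, any three cones include two non-neighbors. An axis-parallel line that misses the origin thus meets at most two of the $C_j$. With the two cells of $\pm Mv$, it meets at most four cells. The remaining axis-parallel lines are the axes themselves. They miss $K_1$, and by homogeneity $Q$ has at most two slopes on each.

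Hence $b\le4$, so (4) and (5) are at most $64$. Taking $N=65$ contradicts both.

## Appendix B

Let $K=2$, $p_1=p_2=\tfrac12$, $W=(1,-1)$, $h_k=0$, $T_kx=-x_k$, $q_1=(6,2)$ and $q_2=(4,4)$. Then

$$Q_1=\max\{6x_1,-2x_1\},\qquad Q_2=4|x_2|,\qquad \mathcal Q=\max\{3x_1,-x_1\}+2|x_2|\ge0.$$

Let $c=0$, and let $K_1$ be the triangle with vertices $(1,1)$, $(1,-6)$ and $(-2,-1)$. A translation and slack variables put the problem in form (1). Here $m_2=1$ and $b\le\beta=2$, so (5) is at most three. The L-shaped algorithm proceeds as follows.

*Iteration 1:* Start at $x^1=(1,1)$. The cut is $\theta\ge3x_1+2x_2$.

*Iteration 2:* This cut has values $5,-9,-8$ at the three vertices. So $x^2=(1,-6)$ and $\theta^2=-9$. The new cut is $\theta\ge3x_1-2x_2$.

*Iteration 3:* The second cut has values $1,15,-4$ at the vertices, and it exceeds the first cut at the third vertex. So $x^3=(-2,-1)$ and $\theta^3=-4$. The new cut is $\theta\ge-x_1-2x_2$.

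*Iteration 4:* At the feasible point $\tfrac35(1,1)+\tfrac25(-2,-1)=(-\tfrac15,\tfrac15)$, the three cuts have values $-\tfrac15,-1,-\tfrac15$. Hence $\theta^4<0\le\mathcal Q(x^4)$, and a fourth cut is added.

In both appendices the starting point is a vertex of $K_1$. It can be made the only possible start by adding a suitable linear function to $cx$ and subtracting it from $\mathcal Q$. This translates the $D_k$ and changes neither the cells nor the later iterates.
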